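# The Price of Continuity in Neural Projection Fusion for Sliced Wasserstein on the Hypersphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned slicing methods such as Fusion Stereographic Spherical Sliced Wasserstein (FS3W) feed two measures and a random prior direction to a network, which should return a discriminative projection. We determine how well this can be done in the worst case, up to constants in the exponent. Consider mechanisms that are continuous on pairs of distinct measures and $\Lambda$-Lipschitz in a uniform prior direction, with $\Lambda\ge 8\pi$. For clouds of $n\ge2$ points on $\mathbb S^d$, $d\ge2$, the best such mechanism captures a fixed fraction $\alpha\in(0,1)$ of the max-sliced distance with worst-case probability
$$\exp\Big(-\Theta\Big(\frac{\sqrt{d\min\{d,\log n\}}}{\Lambda}+\frac d{\Lambda^2}\Big)\Big).$$
The constants depend only on $\alpha$ and the Wasserstein order. A bounded number of slices therefore suffices exactly when $\Lambda\gtrsim\sqrt{d\min\{d,\log n\}}$. For general measures, the required number of slices is of order $\exp(\Theta(d/\Lambda))$. The impossibility result is independent of the architecture and combines Brouwer's theorem with isoperimetry. The matching mechanism is a proximal map, for which we claim no efficient implementation.

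## 1 Introduction

Directional data and normalized embeddings are naturally compared by optimal transport on the hypersphere. Sliced distances make the comparison affordable by reducing it to one-dimensional problems, either on great circles [Bonet *et al.*, 2023] or on lines after stereographic projection [Tran *et al.*, 2024]. Their weakness is that a random direction may reveal very little about the two measures.

Many methods therefore choose directions from the data. Max-sliced Wasserstein searches for the best direction [Deshpande *et al.*, 2019], distributional slicing optimizes a law on directions [Nguyen *et al.*, 2021], and DSSW reweights sampled directions [Zhang *et al.*, 2025]. Amortized methods replace the search by a network [Nguyen and Ho, 2022; Nguyen *et al.*, 2023]. FS3W [Zhang *et al.*, n.d.] uses a network $a(\mu,\nu,\theta)$ that refines a uniform prior direction $\theta$. Its convergence result assumes that $a$ is continuous, and its sample and projection complexity bounds assume that $a$ is Lipschitz in $\theta$.

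These results leave open whether such a network can actually find discriminative directions, and how many slices it needs. Nguyen *et al.* [2023] describe the analysis of the related amortization gap as challenging. Recent work compares the exact max-sliced distance with the Wasserstein distance [Niles-Weed and Shkrob, 2026] or optimizes a slicing measure separately for each pair [Nguyen, 2026]. Neither concerns a single regular map that must serve all pairs.

The closest mathematical work concerns generative models. A Lipschitz image of a Gaussian that covers several separated modes must put mass between them [Tanielian *et al.*, 2020; Salmona *et al.*, 2022; Issenhuth *et al.*, 2023; Mazza *et al.*, 2026]. Those bounds apply once the generator covers several modes. A slicer has no such obligation, since for any one pair a constant map onto the best direction is perfect. We show that continuity in the data forces a slicer to spread over many modes at some input, and we determine the resulting loss. To our knowledge, these are the first matching bounds for learned slicing of this kind. Our contributions are the following:

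- We determine the optimal worst-case success probability of continuous, $\Lambda$-Lipschitz fusion mechanisms, up to constants in the exponent, for all $n,d\ge2$ and $\Lambda\ge8\pi$.
- We deduce the number of slices needed. For large $n\ge d^2$, we also obtain the best equivalence constant between FS3W and the max-sliced distance, to the same precision.
- For large $n\ge d^2$, we show that the obstruction persists for polynomially small fractions of the max-sliced distance, and for fixed pools of up to $e^{c\min\{d,\log n\}}$ networks or rotations.

## 2 Background

Throughout, $d\ge2$ and $p\ge1$. We write $\sigma$ for the uniform law on $\mathbb S^{d-1}$ and $\Phi$ for the standard normal distribution function. Distances on spheres are geodesic.

**Stereographic Slicing.** Stereographic projection $\phi$ is a conformal diffeomorphism from $\mathbb S^d$ minus the north pole onto $\mathbb R^d$. We identify a measure that does not charge the pole with its image under $\phi$. For $b\in\mathbb S^{d-1}$, put
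$$F(b)=W_p\big(\langle b,\cdot\rangle_\#\mu,\ \langle b,\cdot\rangle_\#\nu\big),\qquad F^*=\max_{b}F(b).\tag{1}$$
The max-sliced distance $F^*$ is a metric. The profile $F$ is even and depends continuously on $(\mu,\nu)$ in $W_p$, uniformly in $b$.

**Inputs.** For finite $n\ge2$, let $\mathcal X_n\subset(\mathbb R^d)^{2n}$ be the set of pairs of $n$-point arrays whose uniform empirical measures $\mu,\nu$ differ. Let $\mathcal X_\infty$ be the set of pairs of distinct measures in $\mathcal P_p(\mathbb R^d)$, with the $W_p$ topology. When $\mu=\nu$ all slices vanish, so the choice of direction is irrelevant.

**Isoperimetry.** If $A\subset\mathbb S^{d-1}$ is Borel and $A^\delta$ is its open $\delta$-neighborhood, then
$$\sigma(A^\delta)\ge\Phi\big(\Phi^{-1}(\sigma(A))+\delta\sqrt d/2\big).\tag{2}$$
For $d\ge3$, this holds even with $\sqrt{d-2}$ in place of $\sqrt d/2$ [Bakry and Ledoux, 1996]. For $d=2$ and nonempty $A$, it follows from $\sigma(A^\delta)\ge\min\{1,\sigma(A)+\delta/\pi\}$ and $\Phi'\le(2\pi)^{-1/2}$.

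**Proximal Maps.** Let $f$ be a finite convex function and $t>0$. The minimizer $y(x)$ of $f(y)+|x-y|^2/(2t)$ is unique and is characterized by $(x-y)/t\in\partial f(y)$. The map $x\mapsto x-y(x)$ is 1-Lipschitz [Moreau, 1965].

## 3 Method

We keep the regularity assumptions used in the analysis of FS3W and drop all architectural restrictions.

**Definition 1 (Fusion Mechanism).** *A $\Lambda$-mechanism is a continuous map $a:\mathcal X_n\times\mathbb S^{d-1}\to\mathbb S^{d-1}$ that is $\Lambda$-Lipschitz in its last argument. Its FS3W discrepancy is given by*
$$FS3W_p^p(\mu,\nu;a)=\int F(a(\mu,\nu,\theta))^p\,d\sigma(\theta).$$

The constant $\Lambda$ refers to the normalized output direction. No modulus of continuity in the data is assumed.

**Definition 2 (Hit Rate).** *A direction $b$ is $\alpha$-good if $F(b)\ge\alpha F^*$. The hit rate of $a$ is*
$$H_\alpha(a;\mu,\nu)=\sigma\{\theta: a(\mu,\nu,\theta)\text{ is }\alpha\text{-good}\}.$$

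Our results are expressed through
$$h=\min\{d,\log n\},\qquad \Psi=\frac{\sqrt{dh}}{\Lambda}+\frac{d}{\Lambda^2},\tag{3}$$
where $h=d$ if $n=\infty$.

**Theorem 1 (Optimal Hit Rate).** *Let $\alpha\in(0,1)$, $d\ge2$ and $2\le n\le\infty$.*

*(a) For every $\Lambda\ge8\pi$, there is a $\Lambda$-mechanism $a$, symmetric in its two inputs, such that*
$$H_\alpha(a;\mu,\nu)\ge e^{-36\Psi}\quad\text{on all of }\mathcal X_n.$$

*(b) There is $c=c(p,\alpha)>0$ such that, for every $\Lambda>0$ and every $\Lambda$-mechanism $a$, some input in $\mathcal X_n$ satisfies*
$$H_\alpha(a;\mu,\nu)\le e^{-c\Psi}.$$

Without continuity in the data, one could output a maximizer of $F$ and have hit rate 1 with $\Lambda=0$. The whole loss in Theorem 1 is thus the price of continuity. All proofs are in Supplementary Material Section A.

**Corollary 1 (Projection Complexity).** *In the setting of Theorem 1, let $\Lambda\ge8\pi$. Let $L^*$ be the least $L$ for which some $\Lambda$-mechanism has the following property: on every input, $L$ independent uniform priors yield an $\alpha$-good direction with probability at least $1/2$. Then*
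$$\tfrac12e^{c\Psi}\le L^*\le\lceil e^{36\Psi}\rceil.$$

A weighted average of sampled slices never exceeds the largest one, so reweighting cannot avoid the lower bound. The Monte Carlo bound of Zhang *et al.* [n.d., Proposition 4] is proportional to $\Lambda/\sqrt{Ld}$ and favors small $\Lambda$. Corollary 1 gives the opposing cost. Even at $\Lambda=\sqrt d$, at least $\frac12e^{c\sqrt h}$ slices are needed.

The next result strengthens the obstruction for large clouds.

**Theorem 2 (Weak Approximation and Rotation Pools).** *Put $\gamma=1/(60p)$. There are $c,n_0>0$, depending only on $p$, with the following property. Let $\max\{n_0,d^2\}\le n<\infty$ and $\alpha=n^{-\gamma}$, or let $n=\infty$ and $\alpha\in(0,1)$ be arbitrary. Let $\Lambda>0$ and $K\le e^{ch}$. For any $\Lambda$-mechanisms $a_1,\dots,a_K$ on $\mathcal X_n$ and any rotations $R_1,\dots,R_K$ of $\mathbb S^d$, there is an input, avoiding all the rotated poles, with*
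$$\frac1K\sum_{\ell=1}^K H_\alpha(a_\ell;R_{\ell\#}\mu,R_{\ell\#}\nu)\le e^{-c\Psi}.\tag{4}$$

This covers averaging over a fixed pool of rotations, as in ARI-FS3W. It also covers continuous predictors that use no prior, or whose priors are frozen. These are $\Lambda$-mechanisms for every $\Lambda>0$, so letting $\Lambda$ be small gives an input on which all $K$ directions fail to be $\alpha$-good.

**Corollary 2 (Worst-Case Amortization Gap).** *Let $\Lambda\ge8\pi$ and $\max\{n_0,d^2\}\le n\le\infty$. Define*
$$D^*=\inf_a\ \sup_{\mathcal X_n}\ \frac{(F^*)^p}{FS3W_p^p(\mu,\nu;a)},$$
*where $a$ ranges over $\Lambda$-mechanisms. Then, for some $c'=c'(p)>0$,*
$$c'\min\{\Psi,\log n\}\le\log D^*\le\min\{36\Psi,\ 5p\log n\}.$$

The bound $5p\log n$ is already achieved by uniform slicing. So when $\Psi\gtrsim\log n$, fusion can improve the worst-case gap only by a constant factor in the exponent. At the other extreme, Theorem 1(a) gives, for all $n\ge2$,
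$$\alpha e^{-36\Psi/p}F^*\le FS3W_p\le F^*.$$
This discrepancy is symmetric and vanishes only when $\mu=\nu$. It satisfies the triangle inequality up to the factor $\alpha^{-1}e^{36\Psi/p}$.

## 4 Implementation Details

We now describe the mechanism of Theorem 1(a). Write $d'=d-1$, and let $B$ be the closed unit ball of $\mathbb R^{d'}$.

**Charts.** Directions are parametrized by
$$J(z)=\frac{(4z,\ 1-4|z|^2)}{1+4|z|^2},\qquad z\in B.$$
This is a 4-Lipschitz homeomorphism onto $\{b\in\mathbb S^{d-1}:\langle b,e_d\rangle\ge-3/5\}$. Priors are moved to $B$ by the following map.

**Lemma 1 (Prior Chart).** *There is a $(\pi/2)$-Lipschitz map $Q:\mathbb S^{d-1}\to B$ that pushes $\sigma$ to the uniform law on $B$.*

**Candidate Directions.** One good direction cannot in general be selected continuously, but a short weighted list can.

**Lemma 2 (Candidates).** *Let $\alpha\in(0,1)$. There are continuous weights $\omega_j:\mathcal X_n\to[0,1]$ with $\max_j\omega_j=1$, and continuous maps $z_j:\{\omega_j>0\}\to B$, such that:*

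1. *the sets $\{\omega_j>0\}$ form a locally finite family;*
2. *$J(z_j)$ is $\alpha$-good wherever $\omega_j>0$;*
3. *the set $\{(z_j,\omega_j):\omega_j>0\}$ is unchanged when the two inputs are swapped;*
4. *if $n<\infty$, at most $17n^2$ weights are positive at any input.*

**Proximal Fusion.** Put $t=2\pi/\Lambda\le1/4$. For a given input, define
$$f(y)=\max_{j:\,\omega_j>0}\big(\langle z_j,y\rangle+5\omega_j\big),\qquad g(x)=\frac{x-y(x)}t,$$
where $y(x)$ is the proximal point of $f$ from Section 2. The mechanism is
$$a(\mu,\nu,\theta)=J\big(g(Q(\theta))\big).\tag{5}$$
The cell on which $\nabla f=z_j$ is translated by $tz_j$, and $g$ equals $z_j$ on the translated cell. Priors can be wasted only in the gaps that open between cells.

**Computation Complexity.** Given the candidates, (5) requires one convex quadratic program. The candidates come from a partition of unity and encode near-maximizers of $F$. The construction thus establishes what is attainable, and it does not provide a training algorithm. For finite $n$, it may depend on the order of the points within each array.

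## 5 Worst-Case Instances

This section presents the inputs behind the impossibility results. Let $\Delta_N$ be the probability simplex in $\mathbb R^N$. An index $j$ is *active* at $w\in\Delta_N$ if $w_j>0$.

### 5.1 Two Moving Points

For $w\in\Delta_2$, let $u=e_1$ and $v=\cos(\pi w_2)e_1+\sin(\pi w_2)e_2$. Let $\mu$ consist of $\pm(v+u)/2$ and let $\nu$ consist of $\pm(v-u)/2$, each padded with $n-2$ copies of the origin. Sorting gives
$$F(b)=(2/n)^{1/p}\kappa(b),\qquad \kappa(b)=\min\{|\langle b,u\rangle|,|\langle b,v\rangle|\}.\tag{6}$$
A bisector of $u$ and $\pm v$ shows that $\max\kappa\ge1/\sqrt2$.

The good directions split into two separated classes, according to the sign of $\langle b,u\rangle\langle b,v\rangle$. Only the positive class exists at one end of the path, and only the negative class at the other. Somewhere in between, a continuous mechanism must divide its output between them. The next lemma extends this observation to many classes.

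**Lemma 3 (Balancing).** *Let $N\ge2K$ and $\rho>0$. Let $\chi_1,\dots,\chi_N:\Delta_N\times\mathbb S^{d-1}\to[0,1]$ be continuous, and suppose that for each $w$ the sets $\{\chi_j(w,\cdot)>0\}$ are pairwise at distance at least $\rho$. Let $a_1,\dots,a_K:\Delta_N\times\mathbb S^{d-1}\to\mathbb S^{d-1}$ be continuous and $\Lambda$-Lipschitz in $\theta$. Put $s=\rho\sqrt d/(4\Lambda)$. Then some $w\in\Delta_N$ satisfies*
$$\frac1K\sum_{\ell=1}^K\sum_{j:\,w_j>0}\int\chi_j(w,a_\ell(w,\theta))\,d\sigma(\theta)\le\exp\Big(-\frac{s\sqrt{\log(N/K)}+s^2}{6}\Big).$$

The isoperimetric part of the proof follows the argument of Tanielian *et al.* [2020] for generators that are assumed to be balanced. A fixed-point step replaces that assumption. Related uses of Sperner-type lemmas appear in replicable learning [Dixon *et al.*, 2023].

### 5.2 Many Hidden Directions

To obtain the factor $\sqrt h$, we hide many directions in a Gaussian cloud. The idea of hiding a direction in a Gaussian is familiar from statistical query lower bounds [Diakonikolas *et al.*, 2017].

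**Lemma 4 (Hidden Directions).** *Let $\gamma=1/(60p)$, let $n\ge n_0(p)$ be finite, and let $2\le m\le\sqrt n$. There are an integer $N\ge\max\{3,e^{\gamma\min\{m,\log n\}/3}\}$, closed sets $C_1,\dots,C_N\subset\mathbb S^{m-1}$ pairwise at distance at least $\pi/6$, and a continuous family $(\mu_w,\nu)_{w\in\Delta_N}$ of pairs of $n$-point arrays in $\mathbb R^m$, such that $F_w^*>0$ and*
$$F_w(b)\le4n^{-2\gamma}F_w^*\qquad\text{for all }b\notin\bigcup_{j:\,w_j>0}C_j.$$

## 6 Conclusion

For continuous fusion mechanisms with Lipschitz constant $\Lambda\ge8\pi$ in the prior, the worst-case projection complexity is of order $\exp(\Theta(\Psi))$. A larger network or more training data cannot remove this cost while those regularity properties hold.

The results are worst-case, and the constants, especially $n_0$, are not optimized. They do not contradict gains observed on particular datasets. They also do not cover retraining that depends discontinuously on the input, or rotations drawn afresh from the whole rotation group. It remains open which natural classes of data admit an efficiently trainable version of (5).

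## Supplementary Material A: Proofs

We use two elementary facts. First, suppose both measures live in a subspace $E$, and let $b_E$ be the projection of $b$ onto $E$. Then
$$F(b)=|b_E|\,F(b_E/|b_E|),\tag{7}$$
with $F(b)=0$ if $b_E=0$. Second, for $u$ uniform on $\mathbb S^{m-1}$ and $|z|\le1$, comparing even moments with those of a Gaussian gives
$$\mathbb E e^{\lambda\langle z,u\rangle}\le e^{\lambda^2/(2m)}.\tag{8}$$

### A.1 Proof of Lemma 1

Reflect the lower hemisphere onto the upper one, which is a 1-Lipschitz operation. On the upper hemisphere use polar coordinates $(r,u)\in[0,\pi/2]\times\mathbb S^{d'-1}$. Put
$$R(r)=\Big(d'\int_0^r\sin^{d'-1}\tau\,d\tau\Big)^{1/d'},\qquad Q(r,u)=\frac{R(r)}{R(\pi/2)}\,u.$$
Under $\sigma$, the variable $|Q|^{d'}$ is uniform on $[0,1]$ and independent of the uniform vector $u$. So $Q$ is uniform on $B$.

We have $\sin r\le R(r)\le r$. Hence the radial stretch $R'=(\sin r/R)^{d'-1}$ is at most 1, the tangential stretch $R/\sin r$ is at most $\pi/2$, and $R(\pi/2)\ge1$. ∎

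### A.2 Proof of Lemma 2

*Local choices for $n=\infty$.* Let $Y=\mathcal X_\infty$. The sets $\{F(b)>\alpha F^*\}$, for $b\in\mathbb S^{d-1}$, form an open cover of $Y$. Each carries the constant good direction $b$.

*Local choices for $n<\infty$.* Let $Y\subset\mathbb R^{4n^2}$ be the set of Gram matrices $G$ of inputs $(x_1,\dots,x_{2n})\in\mathcal X_n$. By (7), $F^*$ is attained in the span of the points. It is therefore unchanged if the points are replaced by the columns of $G^{1/2}$, so it is a continuous function of $G$.

For $\xi\in\mathbb R^{2n}$ with $\xi^\top G\xi>0$, let $b_\xi=\sum_i\xi_ix_i/\sqrt{\xi^\top G\xi}$. The projections of the points on $b_\xi$ are the entries of $G\xi/\sqrt{\xi^\top G\xi}$. Hence the sets
$$\{G\in Y:\xi^\top G\xi>0,\ F(b_\xi)>\alpha F^*\}$$
form an open cover of $Y$. On the preimage of each set, $b_\xi$ is a continuous good direction.

*Refinement.* In both cases $Y$ is a metric space, so the cover has a locally finite open refinement $(U_i)$. For a subset of $\mathbb R^D$, the refinement can be chosen so that each point lies in at most $D+1$ sets [Engelking, 1978, Chapters 1 and 3]. We make this choice when $n<\infty$.

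Pull back the weights $\min\{1,\operatorname{dist}(\cdot,Y\setminus U_i)\}$ to $\mathcal X_n$. Attach to each weight the direction of a member of the original cover that contains $U_i$.

*Symmetry and charts.* For each resulting pair $(b,\omega)$, add its composition with the swap of the two inputs. Then include $(-b,\omega)$ along with every $(b,\omega)$. Multiply each weight by $(\langle b,e_d\rangle+3/5)_+$. This factor is bounded, so the product extends continuously by zero. At least one of the two signs keeps a positive weight.

Set $z=J^{-1}(b)$ where the weight is positive. Divide all weights by their maximum, which is positive and continuous by local finiteness. For finite $n$, at most $4(4n^2+1)\le17n^2$ weights are positive. ∎

### A.3 Proof of Theorem 1(a)

*Regularity.* We have $g(x)\in\partial f(y(x))\subset B$, and $g$ is $(1/t)$-Lipschitz. Thus (5) is well defined, with Lipschitz constant at most $4\cdot t^{-1}\cdot\pi/2=\Lambda$. It is symmetric by Lemma 2.

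On $\{|y|\le2\}$ we have $f\ge3$, so an index with $\omega_j<1/5$ never attains the maximum there. Together with local finiteness, this shows that $f$ is jointly continuous in the input and in $y$ for $|y|\le2$. For $x\in B$ we have $|y(x)|\le1+t<2$. So $y(x)$ is the unique minimizer of a jointly continuous function over a fixed compact set, and it depends continuously on $x$ and the input. Hence $a$ is a $\Lambda$-mechanism.

*Hit rate.* Fix an input. Outside finitely many hyperplanes, $\nabla f(y)$ exists and equals some $z_j$ with $\omega_j>0$. For such $y$, the point $x=y+t\nabla f(y)$ satisfies $y(x)=y$ and $g(x)=z_j$. Thus $J(g(x))$ is $\alpha$-good.

The map $y\mapsto x$ has a left inverse and is a translation on each of finitely many pieces, so it preserves volume. By Lemma 1,
$$H_\alpha\ge\frac{\operatorname{vol}\{y:|y+t\nabla f(y)|\le1\}}{\operatorname{vol}B}.$$

For a unit vector $u$, let $M(u)=\max\{0,\max_{\omega_j>0}\langle z_j,u\rangle\}\in[0,1]$. If $y=ru$ with $0\le r\le1$, then
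$$|y+t\nabla f(y)|^2\le r^2+2tM(u)+t^2.$$
Here $2tM+t^2\le9/16$, and $\log(1-x)\ge-3x/2$ on $[0,9/16]$. Polar integration and Jensen's inequality give
$$H_\alpha\ge\mathbb E_u\big(1-2tM(u)-t^2\big)^{d'/2}\ge\exp\Big(-\tfrac32\,t\,d'\,\mathbb EM-\tfrac34\,d't^2\Big).$$

Always $\mathbb EM\le1$. For finite $n$, $M$ is a maximum of at most $17n^2+1\le n^7$ variables satisfying (8), so $\mathbb EM\le\sqrt{14\log n/d'}$. In all cases $d'\,\mathbb EM\le\sqrt{14dh}$. With $t=2\pi/\Lambda$, we obtain
$$-\log H_\alpha\le3\pi\sqrt{14}\,\frac{\sqrt{dh}}\Lambda+3\pi^2\frac d{\Lambda^2}\le36\Psi.\qquad∎$$

### A.4 Proof of Lemma 3

*Fixed point.* The functions
$$r_j(w)=\sum_\ell\int\chi_j(w,a_\ell(w,\theta))\,d\sigma(\theta)$$
are continuous, and $\sum_jr_j\le K$. By Brouwer's theorem, the map $w\mapsto\operatorname{Proj}_{\Delta_N}(w-r(w))$ has a fixed point $w$. This point satisfies $\langle r(w),w'-w\rangle\ge0$ for all $w'\in\Delta_N$. Hence every active index has
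$$r_j(w)=q:=\min_ir_i(w)\le K/N.$$
The quantity to be bounded is therefore at most $Nq/K$. We may assume $q>0$.

*Isoperimetry.* Let $A_{j\ell}=\{\theta:\chi_j(w,a_\ell(w,\theta))>0\}$. Then $\sum_\ell\sigma(A_{j\ell})\ge q$ for every $j$, active or not. For fixed $\ell$, these sets are $\rho/\Lambda$-separated, so their open $\rho/(2\Lambda)$-neighborhoods are disjoint. Put $\Gamma(x)=\Phi(\Phi^{-1}(x)+s)$. By (2),
$$\sum_{j,\ell}\Gamma(\sigma(A_{j\ell}))\le K.$$

The function $\Gamma$ is increasing, and $\Gamma(x)/x$ is nonincreasing because $\Phi$ is log-concave. It follows that $\sum_\ell\Gamma(\sigma(A_{j\ell}))\ge\Gamma(q)$ for each $j$. Indeed, either one of the sets has measure at least $q$, or the inequality $\Gamma(x)\ge x\Gamma(q)/q$ applies to all of them.

Thus $\Gamma(q)\le K/N$. Define $\tau\ge0$ by $\Phi(-\tau)=K/N$. Then
$$\frac{Nq}K\le\frac{\Phi(-\tau-s)}{\Phi(-\tau)}.$$

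*Gaussian tails.* For $x\ge0$, we have $\Phi'(x)/\Phi(-x)\ge\max\{x,\sqrt{2/\pi}\}\ge(1+x)/3$. Integrating over $[\tau,\tau+s]$ bounds the last ratio by $\exp(-(1+\tau)s/3-s^2/6)$. Finally, $K/N=\Phi(-\tau)\ge\Phi'(\tau+1)$ gives $\log(N/K)\le2(1+\tau)^2$, which proves the lemma. ∎

### A.5 Proof of Lemma 4

Constants in $O(\cdot)$ are absolute, and $n$ is large in terms of $p$.

*Step 1: directions.* By (8), a set $\{b\in\mathbb S^{m-1}:|\langle b,v\rangle|>1/2\}$ with $|v|=1$ has measure at most $2e^{-m/8}$. So a maximal family of unit vectors with pairwise $|\langle v_i,v_j\rangle|\le1/2$ has at least $e^{m/8}/2$ members. Three such vectors exist already in the plane. We can therefore choose such vectors $v_1,\dots,v_N$ with
$$N=\max\big\{3,\lfloor\min\{n^\gamma,e^{m/8}/2\}\rfloor\big\}\le n^\gamma.$$
Writing $x=e^{\gamma\min\{m,\log n\}}$, we have $N\ge\max\{3,x/4\}\ge x^{1/3}$. Let $C_j$ be the set of directions within $\pi/12$ of $\pm v_j$. These sets are $\pi/6$-separated.

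Put $\varepsilon=n^{-1/16}$ and $k=\log n$, and define
$$D_w(x)=\sum_jw_j\sin(k\langle v_j,x\rangle)\,v_j,\qquad T_w(x)=x+\varepsilon D_w(x).$$
Then $|D_w|\le1$, the map $D_w$ is $k$-Lipschitz, and $k\varepsilon<1$.

*Step 2: the population profile.* Let $Z$ be standard Gaussian in $\mathbb R^m$, and fix a unit vector $b$. Write $Z=Ub+Z'$, where $U=\langle b,Z\rangle$ is independent of $Z'$.

Condition on $Z'$ and put $V(u)=\langle b,D_w(ub+Z')\rangle$. The map $u\mapsto u+\varepsilon V(u)$ is an increasing bijection. Its inverse $\zeta$ satisfies
$$|\zeta(u)-u|\le\varepsilon,\qquad|\zeta(u)-u+\varepsilon V(u)|\le k\varepsilon^2.$$
The conditional distribution function of $\langle b,T_w(Z)\rangle$ is $\Phi\circ\zeta$. By Taylor's formula,
$$|\Phi(\zeta(u))-\Phi(u)+\varepsilon\Phi'(u)V(u)|\le k\varepsilon^2\Big(\Phi'(u)+\sup_{|u'-u|\le1}|\Phi''(u')|\Big),$$
and the bracket is integrable.

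With $\beta_j=\langle b,v_j\rangle$, the average of $V(u)$ over $Z'$ is
$$\bar V(u)=\sum_jw_j\beta_j\,e^{-k^2(1-\beta_j^2)/2}\sin(k\beta_ju).$$
On the line, $W_1$ is the $L^1$ distance between distribution functions. Averaging over $Z'$ and integrating in $u$ therefore gives
$$W_1\big(\langle b,T_w(Z)\rangle,\langle b,Z\rangle\big)=\varepsilon\,\mathbb E|\bar V(U)|+O(k\varepsilon^2).\tag{9}$$

*Step 3: one sample for all $(b,w)$.* Draw independent copies $Z_1,\dots,Z_n$ of $Z$. Both variables in (9) are linear functionals of the vector
$$\big(Z,\ \sin (k\langle v_1,Z\rangle),\dots,\sin (k\langle v_N,Z\rangle)\big)\in\mathbb R^{m+N}.$$
Half-spaces in this space have VC dimension $m+N+1\le3\sqrt n$. For a class of VC dimension $D$, the expected uniform error of empirical probabilities is $O(\sqrt{D/n})$ [Vershynin, 2018, Theorem 8.3.23]. So with probability at least $3/4$, all the corresponding empirical distribution functions have uniform error $O(n^{-1/4})$.

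The empirical second moment matrix satisfies $\mathbb E\|\hat\Sigma-I\|_F^2=m(m+1)/n\le3/2$. Hence $\|\hat\Sigma\|\le4$ with probability at least $3/4$. Fix a sample with both properties. Every variable in (9) then has population and empirical second moments at most 9.

Use the uniform error on $[-n^{1/8},n^{1/8}]$ and Chebyshev's inequality outside this interval. Each empirical law is then within $O(n^{-1/8})$ of its population law in $W_1$, simultaneously for all $(b,w)$.

Define $\nu=(Z_i)_{i\le n}$ and $\mu_w=(T_w(Z_i))_{i\le n}$. These arrays are continuous in $w$. Let $F_w^{(1)}$ be their profile (1) for the order 1. By (9),
$$F_w^{(1)}(b)=\varepsilon\big(\mathbb E|\bar V(U)|+O(n^{-1/16}\log n)\big).\tag{10}$$

*Step 4: peaks and background.* If $b$ lies in no active $C_j$, then $1-\beta_j^2\ge\sin^2(\pi/12)>1/16$ for all active $j$. So $|\bar V|\le e^{-k^2/32}$, and (10) gives $F^{(1)}_w(b)\le\varepsilon n^{-1/20}$.

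Every point moves by at most $\varepsilon$. The sorted matching minimizes the largest displacement as well as every $W_p$ cost. Consequently,
$$F_w(b)^p\le\varepsilon^{p-1}F_w^{(1)}(b),\qquad\text{so}\qquad F_w(b)\le\varepsilon n^{-3\gamma}.$$

On the other hand, choose $j$ with $w_j\ge1/N$ and take $b=v_j$. We have $\mathbb E|\sin kU|\ge\mathbb E\sin^2kU\ge1/3$, while the other terms of $\bar V$ total at most $e^{-k^2/32}$. Since $N\le n^{1/60}$,
$$F_w^*\ge F_w^{(1)}(v_j)\ge\varepsilon\Big(\frac1{3N}-n^{-1/20}\Big)\ge\frac{\varepsilon}{4N}\ge\frac{\varepsilon n^{-\gamma}}4.$$
Dividing the two estimates proves the lemma. ∎

### A.6 Proof of Theorem 1(b)

Choose $n_1=n_1(p,\alpha)\ge n_0(p)$ so that $4n^{-2\gamma}<\alpha$ and $\lfloor\sqrt n\rfloor\ge\max\{2,\log n\}$ for all $n\ge n_1$.

*Case $2\le n<n_1$.* Use the family of Section 5.1. Let $\chi_1$ equal $\min\{1,(4\kappa(b)/\alpha-1)_+\}$ where $\langle b,u\rangle\langle b,v\rangle>0$, and zero elsewhere. Define $\chi_2$ in the same way for the negative sign. Both functions are continuous.

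Between a point where $\chi_1>0$ and a point where $\chi_2>0$, one of the two inner products changes by more than $\alpha/2$. So these sets are $\alpha/2$-separated. By (6), every $\alpha$-good direction has $\chi_1=1$ or $\chi_2=1$. Moreover, $\chi_j(w,\cdot)\equiv0$ when $w_j=0$.

Apply Lemma 3 with $N=2$, $K=1$ and $\rho=\alpha/2$. The claim follows because $h\le\log n_1$.

*Case $n_1\le n<\infty$.* Apply Lemma 4 in a subspace $E\subset\mathbb R^d$ of dimension $m=\min\{d,\lfloor\sqrt n\rfloor\}$. Then $\log N\ge\gamma h/3$. By (7), every $\alpha$-good direction lies in
$$C_j'=\{b\in\mathbb S^{d-1}:|b_E|\ge\alpha,\ b_E/|b_E|\in C_j\}$$
for some active $j$. These sets are pairwise at distance at least $2\alpha\sin(\pi/12)\ge\alpha/2$. Lemma 3, with $K=1$, $\rho=\alpha/6$ and $\chi_j=(1-\operatorname{dist}(\cdot,C_j')/\rho)_+$, gives the claim.

*Case $n=\infty$.* Restrict the mechanism to clouds of any fixed size at least $\max\{n_1,e^d\}$ and use the previous case. ∎

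### A.7 Proof of Theorem 2

Let $n$ be finite, and enlarge $n_0$ so that $n^\gamma\ge5$. Take the family of Lemma 4 with $m=d$. We require $c\le\gamma/6$. Then $K\le\sqrt N$, which gives $N\ge2K$ and $\log(N/K)\ge\gamma h/6$.

Choose $x_0\in\mathbb R^d$ at which all the maps $\phi\circ R_\ell\circ\phi^{-1}$ are defined. By conformality, their derivatives at $x_0$ have the form $\lambda_\ell O_\ell$, with $\lambda_\ell>0$ and $O_\ell$ orthogonal. Replace every point $x$ of the family by $x_0+\eta x$. As $\eta\to0$, the profile in the $\ell$-th chart is
$$\eta\lambda_\ell\big(F_w(O_\ell^\top b)+O(\eta)\big),$$
uniformly in $w$ and $b$. The implied constant may depend on the family and the rotations.

We have $\min_wF_w^*>0$ and $4n^{-2\gamma}<n^{-\gamma}$. So for small $\eta$, every $n^{-\gamma}$-good direction $b$ in chart $\ell$ has $O_\ell^\top b$ in an active $C_j$. Apply Lemma 3 to the maps $O_\ell^\top a_\ell$ along this family, with $\rho=\pi/18$ and $\chi_j=(1-\operatorname{dist}(\cdot,C_j)/\rho)_+$. This gives (4).

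For $n=\infty$, restrict to clouds of size $n'\ge\max\{n_0,d^2,e^d,\alpha^{-1/\gamma}\}$. ∎

### A.8 Proofs of the Corollaries

*Corollary 1.* With hit rate $H$, the success probability is $1-(1-H)^L$. This lies between $1-e^{-LH}$ and $LH$, so Theorem 1 gives both bounds. ∎

*Corollary 2, upper bounds.* Theorem 1(a) gives $D^*\le\alpha^{-p}e^{36\Psi}$. Let $\alpha\uparrow1$.

For the other bound, take $a(\mu,\nu,\theta)=\theta$ and use a standard argument (compare [Carrière *et al.*, 2017; Dym *et al.*, 2025]). For a unit vector $v$, we have $\sigma\{|\langle\theta,v\rangle|<\delta\}\le\delta\sqrt d$. Take $\delta=1/(2n^2\sqrt d)$. With probability at least $1/2$, all $n^2$ differences between a point of $\mu$ and a point of $\nu$ keep at least a fraction $\delta$ of their length. In that event $F(\theta)\ge\delta W_p(\mu,\nu)\ge\delta F^*$. Hence $D^*\le2(2n^2\sqrt d)^p\le n^{5p}$.

*Corollary 2, lower bound.* Use Theorem 2 with $K=1$ and $R_1$ the identity. Put $P=e^{-c\Psi}$ and $\beta=\alpha^p$. If $n=\infty$, choose $\alpha$ so that $\beta\le\min\{P,1/2\}$. Every mechanism has an input with
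$$\frac{FS3W_p^p}{(F^*)^p}\le1-(1-P)(1-\beta).$$
Let $x=\min\{c\Psi,(\log n)/60\}$, so that $P,\beta\le e^{-x}$ and $\beta\le1/2$. If $x\ge2$, the right side is at most $2e^{-x}\le e^{-x/2}$. If $x\le2$, it is at most $1-(1-e^{-x})/2\le e^{-x/5}$. Thus $\log D^*\ge x/5$. ∎
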